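# A Short Proof of the Marton-Type Inner Bound for Discrete Broadcast Channels with Non-Causal State Information at the Transmitter

Claude

*Autonomous unpublished manuscript*

*Abstract*—Khosravi-Farsani and Marvasti gave an inner bound for the two-user memoryless Broadcast Channel (BC) with finite alphabets, common and private messages, and i.i.d. Channel State Information (CSI) revealed non-causally to the transmitter. This paper gives a short, self-contained proof of the whole bound, under the average error criterion. The codebooks are random subsets with three explicit densities, and the transmitter sends the input that is best for the resulting decoders. The Cauchy–Schwarz inequality reduces the error analysis to two elementary moment estimates. No rate splitting, covering lemma, approximation of output statistics, or Fourier–Motzkin elimination is needed. The private-message capacity region of the deterministic BC with CSI follows as a corollary.

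## I. INTRODUCTION

Gel'fand and Pinsker [2] determined the capacity of a single-user channel whose state sequence is known in advance to the transmitter. For the BC without state, the classical inner bound is due to Marton [3], and a five-inequality form with a common message appears in [4]. Steinberg and Shamai [5] studied the two problems together, and Khosravi-Farsani and Marvasti enlarged their region in [1, Th. 2]. We regard this theorem as the main result of [1], since it supplies the direct part of every broadcast capacity theorem there. Its proof is deferred in [1] to a separate manuscript.

Asadi, Ong and Johnson [6] give a derivation along the standard lines. They split both private messages and add three bin indices. The packing and multivariate covering lemmas then yield eight inequalities, from which five auxiliary rates are removed by Fourier–Motzkin elimination.

Several other methods are available for the BC without state. Liu, Cuff and Verdú [7] use a one-shot mutual covering lemma, with rate splitting and elimination. Yassaee, Aref and Gohari [8] use stochastic coders and Jensen's inequality, and give the proof for two auxiliary variables. Li and Anantharam [9] use Poisson matching to obtain a common-message bound with three free integer parameters. Muramatsu and Miyake [10] avoid rate splitting, and reach Marton's region through elimination and an equivalence theorem for regions.

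The closest earlier proof is the one by output statistics of random binning [11]. It also avoids rate splitting. It uses an approximation theorem in total variation and a Slepian–Wolf lemma to compare two protocols, and then removes the shared randomness and eliminates three auxiliary rates.

In this paper, we prove [1, Th. 2] by means of two simplifications. First, the three sum-rate constraints are written as one constraint containing a minimum. Up to a small slack, this minimum is the density exponent of the common codebook, and it determines the other two exponents. Nothing is left to eliminate. Second, we never analyze the law of the transmitted sequence. Once the decoders are fixed, the best input does at least as well as any weighted average of inputs, and two moments suffice to bound such an average. This replaces the covering or approximation step of the earlier proofs.

The ingredients have precedents. The layered codebook is essentially that of [11], because a cell of a random binning is a random subset. Second moments were brought to Marton coding by El Gamal and van der Meulen [12], and weighted counts are used for mutual covering in [13]. An encoder that minimizes a conditional failure probability appears in [7]. Treating encoding and decoding together by one convexity inequality is the idea of [8]. Our contribution is the explicit choice of exponents and the reduction of the whole theorem to the two estimates (A.9) and (A.10). The theorem itself is not new. The multiple access results, relay results and general outer bounds of [1] are not treated.

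Section II contains the statements, and the Appendix contains the complete proofs.

## II. MAIN RESULTS

Throughout, all alphabets are finite, including those of the auxiliary Random Variables (RVs). Logarithms are to base 2, boldface letters denote sequences of length $n$, and $\emptyset$ denotes a constant RV.

### A. The BC with CSI

*Definition:* A two-user BC with CSI consists of a memoryless transition law $\mathbb{P}(y_1,y_2|x,s)$ and a state sequence $\mathbf S$ drawn i.i.d. from $P_S$. For $j=0,1,2$, the message $M_j$ is uniform on a set of size $\lfloor 2^{nR_j}\rfloor$. The messages and $\mathbf S$ are mutually independent. The encoder maps $(M_0,M_1,M_2,\mathbf S)$ to an input $\mathbf X$, and receiver $i\in\{1,2\}$ estimates $(M_0,M_i)$ from $\mathbf Y_i$. A rate triple is *achievable* if it is a limit of triples for which the average error probability can be made to vanish as $n\to\infty$.

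***Theorem 1*** **[1, Th. 2]:** *Fix any $P_{XVUW|S}$, and let the joint law be $P_S\,P_{XVUW|S}\,\mathbb P(y_1,y_2|x,s)$. Every $(R_0,R_1,R_2)\in\mathbb R_+^3$ that satisfies the following constraints is achievable:*

$$
\begin{aligned}
R_0+R_1&\le I(W,V;Y_1)-I(W,V;S)\\
R_0+R_2&\le I(W,U;Y_2)-I(W,U;S)\\
R_0+R_1+R_2&\le I(W,V;Y_1)+I(U;Y_2|W)-I(V;U|W)-I(V,U,W;S)\\
R_0+R_1+R_2&\le I(V;Y_1|W)+I(W,U;Y_2)-I(V;U|W)-I(V,U,W;S)\\
2R_0+R_1+R_2&\le I(W,V;Y_1)+I(W,U;Y_2)-I(V;U|W)-I(V,U,W;S)-I(W;S).
\end{aligned}
\tag{1}
$$

*Proof:* See the Appendix. ∎

*Remarks:*

1. Apart from entropy identities, the proof uses only the weak law of large numbers, the union bound and the Cauchy–Schwarz inequality.

2. The resulting encoder and decoders are deterministic, although $X$ need not be a function of $(W,V,U,S)$. No time sharing is used.

3. In a conventional proof, the indices chosen by the encoder depend on the codebook, and the decoding analysis must account for this dependence. Here the union bound is applied to fixed sequences, conditionally on only three of the independent choices that form the codebook.

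### B. The deterministic BC with CSI

*Definition:* The BC with CSI is *deterministic* if $Y_i=f_i(X,S)$ for some functions $f_1,f_2$.

***Corollary 1*** **[1, Th. 3]:** *With private messages only, the capacity region of a deterministic BC with CSI is*

$$
\bigcup_{P_{X|S}}\left\{\begin{array}{l}(R_1,R_2)\in\mathbb R_+^2:\\ R_1\le H(Y_1|S)\\ R_2\le H(Y_2|S)\\ R_1+R_2\le H(Y_1,Y_2|S)\end{array}\right\},
\tag{2}
$$

*whether or not the receivers also know the state.*

*Proof:* See the Appendix. ∎

*Remark:* The direct parts of Theorems 5 and 6 and Propositions 2 and 3 of [1] are obtained there by substitution in (1). The present proof therefore covers these direct parts as well.

## III. CONCLUSION

The inner bound of [1] for the finite-alphabet, two-user memoryless BC with non-causal i.i.d. CSI has been proved from first principles. The rate constraints themselves specify the densities of the codebooks. Letting the transmitter choose its best input then leaves one first moment and one second moment to estimate.

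# APPENDIX

➢ ***Proof of Theorem 1:***

We may assume that the constraints (1) are strict. Indeed, if $R_0+R_1$ and $R_0+R_2$ are both positive, it suffices to scale the rates by a factor just below one. If $R_0=R_2=0<R_1$, receiver 2 has nothing to decode, so we may replace $Y_2$ by a copy of $Y_1$ and regard the message as common. With auxiliaries $((W,V),\emptyset,\emptyset)$, all five constraints on $(R_1,0,0)$ reduce to the original first constraint, and the preceding case applies. The case $R_0=R_1=0<R_2$ is symmetric, and the zero triple is trivial.

We also append an independent fair bit to $W$, which changes no term of (1). Write $(V_0,V_1,V_2)=(W,V,U)$. Below, $i$ ranges over $\{1,2\}$, and $J$ ranges over the four subsets of $\{0,1,2\}$ that contain $0$. We put $V_J=(V_j)_{j\in J}$.

*Step 1: The exponents.* Define

$$
\begin{aligned}
b_i&=R_0+R_i+H(V_0,V_i|Y_i),\\
h&=\min\{R_0+H(V_0|Y_2),\ R_0+H(V_0|Y_1),\ H(V_0|S)\}.
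\end{aligned}
\tag{A.1}
$$

The appended bit ensures that $h\ge1$. Expand (1) into entropies, using

$$I(V_1;V_2|V_0)=H(V_0,V_1)+H(V_0,V_2)-H(V_0,V_1,V_2)-H(V_0).$$

All terms not conditioned on $S$, $Y_1$ or $Y_2$ cancel, and the strict constraints become

$$
b_i<H(V_0,V_i|S),\qquad b_1+b_2-h<H(V_0,V_1,V_2|S).
\tag{A.2}
$$

The three entries of the minimum give, in order, the last three lines of (1). Now set

$$
a_0=h-2\delta,\qquad a_i=b_i-h+4\delta,\qquad a_J=\sum_{j\in J}a_j.
\tag{A.3}
$$

For sufficiently small $\delta>0$, the numbers $a_0,a_1,a_2$ are positive and satisfy

$$
a_0+a_i=b_i+2\delta,\qquad a_i\ge R_i+H(V_i|V_0,Y_i)+2\delta,
\tag{A.4}
$$

$$
a_J\le H(V_J|S)-2\delta\quad\text{for every }J.
\tag{A.5}
$$

Here (A.4) uses $h\le R_0+H(V_0|Y_i)$, while (A.5) uses $h\le H(V_0|S)$ and (A.2).

*Step 2: The code.* Let $p$ denote the $n$-fold product of the joint law, and also its marginals and conditionals. A probability conditioned on a null event is taken to be zero. Define the list

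$$
\mathcal L_i(\mathbf y_i)=\left\{(\mathbf v_0,\mathbf v_i):\ \begin{array}{l}p(\mathbf v_0,\mathbf v_i|\mathbf y_i)\ge2^{-n(H(V_0,V_i|Y_i)+\delta)}\\ p(\mathbf v_i|\mathbf v_0,\mathbf y_i)\ge2^{-n(H(V_i|V_0,Y_i)+\delta)}\end{array}\right\}.
\tag{A.6}
$$

Since probabilities sum to at most one, the list has at most $2^{n(H(V_0,V_i|Y_i)+\delta)}$ members. At most $2^{n(H(V_i|V_0,Y_i)+\delta)}$ of them have any given first component.

Draw the codebook as follows, with all choices independent of one another and of the state and messages:

- For each $m_0$, put each sequence $\mathbf v_0$ into a set $\mathcal C_0(m_0)$ with probability $2^{-na_0}$.
- For each $i$ and each $(m_0,m_i)$, put each pair $(\mathbf v_0,\mathbf v_i)$ into a set $\mathcal C_i(m_0,m_i)$ with probability $2^{-na_i}$.

Say that $(\mathbf v_0,\mathbf v_i)$ *represents* $(m_0,m_i)$ if $\mathbf v_0\in\mathcal C_0(m_0)$ and $(\mathbf v_0,\mathbf v_i)\in\mathcal C_i(m_0,m_i)$. If exactly one message pair is represented by members of $\mathcal L_i(\mathbf y_i)$, receiver $i$ outputs that pair. Otherwise it outputs a fixed default. Given the messages and the state sequence, the transmitter sends an input that maximizes the probability that both receivers are correct.

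*Step 3: Reduction to two moments.* Fix the messages $(m_0,m_1,m_2)$. Given the codebook and $\mathbf S$, let $c(\mathbf x)$ be the probability that both receivers are correct when $\mathbf x$ is sent. The encoder attains $c^*=\max_{\mathbf x}c(\mathbf x)$.

For a triple $\mathbf v=(\mathbf v_0,\mathbf v_1,\mathbf v_2)$, let $E_{\mathbf v}$ be the event that $(\mathbf v_0,\mathbf v_i)$ represents $(m_0,m_i)$ for both $i$. Its probability is $q=2^{-n(a_0+a_1+a_2)}$. Define

$$
\begin{aligned}
\mathcal T(\mathbf s)&=\{\mathbf v:\ p(\mathbf v_J|\mathbf s)\le2^{-n(a_J+\delta)}\text{ for every }J\},\\
Z&=\frac1q\sum_{\mathbf v\in\mathcal T(\mathbf S)}\mathbb 1\{E_{\mathbf v}\}\,p(\mathbf v|\mathbf S),\\
G&=\frac1q\sum_{\mathbf v\in\mathcal T(\mathbf S)}\mathbb 1\{E_{\mathbf v}\}\sum_{\mathbf x}p(\mathbf v,\mathbf x|\mathbf S)\,c(\mathbf x).
\end{aligned}
\tag{A.7}
$$

Then $0\le G\le c^*Z$ and $0\le c^*\le1$. With expectations over the codebook and $\mathbf S$, the Cauchy–Schwarz inequality gives

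$$
(\mathbb E[G])^2\le\mathbb E[(c^*)^2]\,\mathbb E[Z^2]\le\mathbb E[c^*]\,\mathbb E[Z^2].
\tag{A.8}
$$

*Step 4: The second moment.* Put $\eta=2^{-n\delta}$. If $\mathbf v_0'\ne\mathbf v_0$, the events $E_{\mathbf v}$ and $E_{\mathbf v'}$ are independent. Otherwise, with $J=\{j:\mathbf v_j'=\mathbf v_j\}$, they share exactly the choices indexed by $J$, so that $\Pr(E_{\mathbf v}\cap E_{\mathbf v'})=q^2\,2^{na_J}$. Hence, for $\mathbf v\in\mathcal T(\mathbf s)$,

$$
\sum_{\mathbf v'}p(\mathbf v'|\mathbf s)\,\frac{\Pr(E_{\mathbf v}\cap E_{\mathbf v'})}{q^2}\le1+\sum_J p(\mathbf v_J|\mathbf s)\,2^{na_J}\le1+4\eta.
$$

Multiplying by $p(\mathbf s,\mathbf v)$ and summing over $\mathbf s$ and $\mathbf v\in\mathcal T(\mathbf s)$, we obtain

$$
\mathbb E[Z^2]\le1+4\eta.
\tag{A.9}
$$

*Step 5: The first moment.* Expanding $c(\mathbf x)$ as a sum over the channel outputs gives

$$
\mathbb E[G]=\sum_{\substack{\mathbf s,\mathbf v,\mathbf x,\mathbf y_1,\mathbf y_2\\ \mathbf v\in\mathcal T(\mathbf s)}}p(\mathbf s,\mathbf v,\mathbf x,\mathbf y_1,\mathbf y_2)\ \Pr\big(\mathbf y_i\text{ is decoded as }(m_0,m_i)\text{ for both }i\ \big|\ E_{\mathbf v}\big).
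$$

In each term the sequences are fixed, and only the codebook is random. Call a tuple *good* if $\mathbf v\in\mathcal T(\mathbf s)$ and $(\mathbf v_0,\mathbf v_i)\in\mathcal L_i(\mathbf y_i)$ for both $i$. Apply the weak law of large numbers to the log-probabilities in (A.6) and (A.7). Together with (A.5), it shows that the good tuples have $p$-probability $1-\epsilon_n$, where $\epsilon_n\to0$.

Fix a good tuple and condition on $E_{\mathbf v}$. The true message pair is represented in $\mathcal L_i(\mathbf y_i)$. Thus receiver $i$ can err only if some $(\mathbf v_0',\mathbf v_i')\in\mathcal L_i(\mathbf y_i)$ represents some $(m_0',m_i')\ne(m_0,m_i)$. The set $\mathcal C_i(m_0',m_i')$ is unaffected by the conditioning. Each such event therefore has conditional probability $2^{-na_i}$ if $(m_0',\mathbf v_0')=(m_0,\mathbf v_0)$, and $2^{-n(a_0+a_i)}$ otherwise. By the two bounds on the list size and (A.4), their union has conditional probability at most

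$$
2^{n(R_i+H(V_i|V_0,Y_i)+\delta-a_i)}+2^{n(b_i+\delta-a_0-a_i)}\le2\eta.
$$

Accounting for both receivers, we get

$$
\mathbb E[G]\ge(1-\epsilon_n)(1-4\eta).
\tag{A.10}
$$

For large $n$, (A.8)–(A.10) yield

$$
\mathbb E[c^*]\ge\frac{(1-\epsilon_n)^2(1-4\eta)^2}{1+4\eta}.
$$

The right side does not depend on the messages and tends to one. Averaging over the messages shows that, for each large $n$, some codebook has an average success probability at least this large. ∎

➢ ***Proof of Corollary 1:***

In Theorem 1, take $R_0=0$, $W=\emptyset$, $V=f_1(X,S)$ and $U=f_2(X,S)$. The first two right sides of (1) become $H(Y_1|S)$ and $H(Y_2|S)$, and each of the other three becomes $H(Y_1,Y_2|S)$. Thus (2) is achievable without CSI at the receivers.

For the converse, give $\mathbf S$ to both receivers and take a sequence of codes with vanishing error probability. Let $K\subseteq\{1,2\}$ be nonempty. Fano's inequality and the independence of the messages from $\mathbf S$ give

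$$
n\sum_{i\in K}R_i\le I(M_K;\mathbf Y_K|\mathbf S)+o(n)\le\sum_{t=1}^nH(Y_{K,t}|S_t)+o(n)\le nH(Y_K|S)+o(n).
\tag{A.11}
$$

The last entropy is evaluated under $P_{X|S}=\frac1n\sum_tP_{X_t|S_t}$, which is the same for every $K$. The last inequality holds because entropy is concave and every $S_t$ has law $P_S$. Dividing by $n$ and passing to a subsequence along which $P_{X|S}$ converges shows that $(R_1,R_2)$ lies in (2). ∎
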